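# Short Proofs for Proximal Causal Inference with Modified Treatment Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Olivas-Martinez, Gilbert and Rotnitzky showed that negative controls identify the mean outcome under a modified treatment policy, and gave convergence rates for kernel minimax estimators of the required bridge functions. We give short, self-contained proofs of both results. Identification follows from one product formula for the bias. The main simplification is in the convergence theorem. We deduce it from a bound on the average of Hilbert-space-valued random vectors, itself proved in a few lines from Markov's inequality. No population Tikhonov solution or empirical-process theorem is used. The argument needs one critical radius instead of four, and it bounds the error in the kernel norm as well as in mean square.

**Keywords:** Bridge functions; Minimax estimation; Negative controls; Reproducing kernel Hilbert space; Source condition

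## 1 Introduction

A vaccine trial randomizes the vaccine but not the antibody level it produces. The effect of raising each participant's level is therefore open to confounding by unmeasured immune capacity. Olivas-Martinez, Gilbert and Rotnitzky (2025), hereafter OGR, address this by combining modified treatment policies (MTPs) with the proximal framework of Miao et al. (2018). We follow the presentation of their results in Rotnitzky (2026), hereafter *the talk*.

Their main result consists of an identification theorem and a convergence theorem for the bridge estimators (Theorems 2 and 4 of the talk), joined by a standard cross-fitting argument. The convergence theorem carries the technical weight and is our principal target. We prove all three parts.

OGR refer to Olivas-Martinez and Rotnitzky (2025) for the convergence theorem, which adapts a result of Bennett et al. (2023). The method of Bennett et al. splits the error at a population Tikhonov solution and bounds the bias of that solution in two norms. It controls the remainder with localized empirical-process inequalities (see Foster and Syrgkanis, 2023), which rest on Talagrand's inequality and peeling. Recent analyses of related estimators also rely on localized inequalities (Shen et al., 2026; Tan and Syrgkanis, 2026).

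Two observations make these steps unnecessary here. First, every term of the criterion is a product of linear functionals, so its uniform deviation is bounded by the norm of one sample mean. Second, the estimator can be compared directly with the true bridge, and the source condition then has only one inner product to bound.

The ingredients have precedents. Comparison with the true solution, and our choice of test function, come from the weak-norm analyses of Dikkala et al. (2020) and Ghassami et al. (2022). Using a source condition as a variational inequality is classical (Hofmann et al., 2007). Ridge-weighted norms and the effective dimension come from kernel regression (Caponnetto and De Vito, 2007); Meunier et al. (2024) give an operator analysis of a different, two-stage kernel estimator. For identification, pairing a latent bridge with an observed one is due to Kallus et al. (2021), and invariance over solutions goes back at least to Severini and Tripathi (2012). Our contribution is the short route obtained by combining these ideas.

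Section 2 treats identification, Section 3 treats estimation, and Section 4 discusses scope. Appendix A proves the concentration bound. Appendix B translates the hypotheses of the talk into ours.

## 2 Target of Inference and Identification

We observe independent copies of $O=(X,L,Z,W,Y)$, comprising an exposure, covariates, a negative control treatment, a negative control outcome, and an outcome with $\mathbb EY^2<\infty$. The confounder $U$ is unobserved. For a given policy $q$, the target is
$$\psi_0=\mathbb E[Y\{q(X,L)\}],$$
which is assumed to exist.

In this section $h=h(X,L,W)$ and $g=g(X,L,Z)$ range over square-integrable functions. Write $e_0=\mathbb E(Y\mid X,L,U)$ and
$$h^q=h\{q(X,L),L,W\},\qquad \phi(h,g)=h^q+g(Y-h),\qquad \Phi(h,g)=\mathbb E\,\phi(h,g).$$

### 2.1 Proximal Identifying Assumptions

**Assumption 1** (Consistency and exchangeability). $Y=Y(X)$, and for $x'=q(x,l)$,
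$$\mathbb E\{Y(x')\mid X=x,L=l,U=u\}=\mathbb E\{Y(x')\mid X=x',L=l,U=u\}.$$

**Assumption 2** (Positivity). The law of $(q(X,L),L,U)$ has a density $\tilde\alpha$ with respect to the law of $(X,L,U)$.

**Assumption 3** (Negative controls). $Z\perp Y\mid X,L,U$ and $(X,Z)\perp W\mid L,U$.

OGR compute $\tilde\alpha$ by a change of variables, for a smooth, strictly monotone policy that stays within a common support. We need only its existence.

The conditional law of $W$ given $(X,L,U)$ does not involve $X$. Hence, for nonnegative $h$,
$$\mathbb Eh^q=\mathbb E(\tilde\alpha h)=\mathbb E(\alpha_0h),\qquad \alpha_0:=\mathbb E(\tilde\alpha\mid X,L,W).\tag{1}$$
Thus $\alpha_0$ is the observed density ratio of OGR. The four kinds of bridge function are defined by the following equations.

| | Outcome bridge | Treatment bridge |
|---|---|---|
| Latent | $\mathbb E(h\mid X,L,U)=e_0$ | $\mathbb E(g\mid X,L,U)=\tilde\alpha$ |
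| Observed | $\mathbb E(Y-h\mid X,L,Z)=0$ | $\mathbb E(g\mid X,L,W)=\alpha_0$ |

**Theorem 1** (Identification; OGR, Theorem 2). *Let Assumptions 1–3 hold. Suppose there exist either (a) a latent outcome bridge and an observed treatment bridge, or (b) a latent treatment bridge and an observed outcome bridge. Then observed bridges of both kinds exist. For any such bridges $h^\dagger,g^\dagger$ and arbitrary $h,g$,*
$$\psi_0=\Phi(h^\dagger,g)=\Phi(h,g^\dagger).$$
*In particular, taking $g=0$ and $h=0$ gives $\psi_0=\mathbb E\{(h^\dagger)^q\}=\mathbb E(Yg^\dagger)$.*

*Proof.* In both cases $\alpha_0$ is obtained by conditioning a square-integrable function. So (1) extends to every square-integrable $h$, with integrable terms.

Put $\tilde h=\mathbb E(h\mid X,L,U)$ and $\tilde g=\mathbb E(g\mid X,L,U)$. Assumptions 1 and 2 give $\psi_0=\mathbb E(\tilde\alpha e_0)$, and (1) gives $\mathbb Eh^q=\mathbb E(\tilde\alpha\tilde h)$. Assumption 3 gives $\mathbb E\{g(Y-h)\}=\mathbb E\{\tilde g(e_0-\tilde h)\}$. Therefore
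$$\Phi(h,g)-\psi_0=\mathbb E\{(\tilde g-\tilde\alpha)(e_0-\tilde h)\}.\tag{2}$$

By (2), $\Phi=\psi_0$ whenever one argument is a latent bridge. By (1) and the definitions, an argument is an observed bridge exactly when it makes $\Phi$ constant in the other argument. Latent bridges are therefore observed bridges. In case (a), with latent bridge $h_0$,
$$\Phi(h^\dagger,g)=\Phi(h^\dagger,g^\dagger)=\Phi(h,g^\dagger)=\Phi(h_0,g^\dagger)=\psi_0.$$
In case (b), exchange the roles of the two arguments. ∎

## 3 Estimation

Split the sample into a fixed number of folds, of sizes $n_k$. Fit $\hat h_k,\hat g_k$ without fold $k$, evaluate $\phi(\hat h_k,\hat g_k)$ on fold $k$, and average the $n$ values to obtain $\hat\psi$. Put $u_k=\hat h_k-h^\dagger$ and $v_k=\hat g_k-g^\dagger$, where $h^\dagger,g^\dagger$ are observed bridges. Below, $\mathbb E_n$ is the sample mean, and $\mathbb E$ treats fitted functions as fixed.

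**Theorem 2** (Asymptotic normality; OGR, Theorem 3). *In the setting of Theorem 1, let $Y$ and $\alpha_0$ be bounded. For each $k$, suppose that $\|u_k\|_2+\|v_k\|_2=o_p(1)$, and that $\|h^\dagger\|_\infty+\|\hat g_k\|_\infty$ or $\|\hat h_k\|_\infty+\|g^\dagger\|_\infty$ is $O_p(1)$. Then*
$$\hat\psi-\psi_0=(\mathbb E_n-\mathbb E)\phi(h^\dagger,g^\dagger)-\sum_k\frac{n_k}{n}\mathbb E(u_kv_k)+o_p(n^{-1/2}).$$
*Consequently $\sqrt n(\hat\psi-\psi_0)$ converges in law to $\mathcal N\{0,\operatorname{var}\phi(h^\dagger,g^\dagger)\}$ if, for each $k$,*
$$\min\big\{\|u_k\|_2\|\mathbb E(v_k\mid X,L,W)\|_2,\ \|v_k\|_2\|\mathbb E(u_k\mid X,L,Z)\|_2\big\}=o_p(n^{-1/2}).\tag{3}$$

*Proof.* This is the usual argument (Chernozhukov et al., 2018), included for completeness. Dropping $k$, let
$$\Delta=\phi(\hat h,\hat g)-\phi(h^\dagger,g^\dagger)=u^q+Yv-(\hat gu+h^\dagger v)=u^q+Yv-(g^\dagger u+\hat hv).$$
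By (1) and the hypotheses, $\|\Delta\|_2=o_p(1)$. The observed bridge equations give $\mathbb E\Delta=-\mathbb E(uv)$. Chebyshev's inequality on each fold, conditional on the others, yields the expansion. Conditioning and Cauchy–Schwarz bound $|\mathbb E(uv)|$ by the left side of (3), and the central limit theorem finishes the proof. ∎

### 3.1 Estimation of the Bridge Functions

Both observed bridge equations ask for a function $h_0$ satisfying
$$\mathbb E\,m(O;f)=\mathbb E\{I\,h_0(V)f(S)\}\quad\text{for all test functions } f,\tag{4}$$
with the following choices. From now on $h$ denotes a candidate for either bridge.

| | $V$ | $S$ | $m(O;f)$ | $I$ |
|---|---|---|---|---|
| Outcome | $(X,L,W)$ | $(X,L,Z)$ | $Yf(S)$ | $1$ |
| Treatment | $(X,L,Z)$ | $(X,L,W)$ | $f^q$ | $1$ or $I_q$ |

Here $I_q$ indicates that $X$ lies in the image of $q(\cdot,L)$. The talk uses $I=1$. OGR use $I=I_q$ for the treatment bridge, which is then $Ih_0$.

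For functions of $V$ or of $S$, we henceforth write $\langle a,b\rangle_2=\mathbb E(Iab)$ and $\|a\|_2^2=\mathbb E(Ia^2)$. Let $\mathcal Th=\mathbb E\{h(V)\mid S\}$. In the treatment case this is the operator called $\mathcal T^*$ in the talk.

Let $\mathbb H$ and $\mathbb F$ be separable reproducing kernel Hilbert spaces (RKHSs) of functions of $V$ and $S$. Their kernels $K_{\mathbb H},K_{\mathbb F}$ are measurable and bounded, and we scale them to be at most $1$ on the diagonal. Take classes $\mathcal H\subseteq\mathbb H$ and $\mathcal F\subseteq\mathbb F$, and penalties $\lambda>0$ and $\mu\ge0$. The estimator, computed from $n$ training observations, is any
$$\hat h\in\arg\min_{h\in\mathcal H}\{J(h)+\lambda\|h\|_{\mathbb H}^2\},\qquad J(h)=\sup_{f\in\mathcal F}\{Q_n(h,f)-\mu\|f\|_{\mathbb F}^2\},$$
where
$$Q_n(h,f)=\mathbb E_n\{m(O;f)-Ih(V)f(S)-If(S)^2\}.$$
By (4), the expectation of $Q_n(h,f)$ is
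$$Q(h,f)=\langle f,\mathcal T(h_0-h)\rangle_2-\|f\|_2^2.\tag{5}$$

### 3.2 Convergence Analysis

Let $\Lambda$ be the positive operator on $\mathbb H$ with $\langle h,\Lambda h\rangle_{\mathbb H}=\|\mathcal Th\|_2^2$. Its spectrum lies in $[0,1]$, because $\|\mathcal Th\|_2\le\|h\|_2\le\|h\|_{\mathbb H}$.

The form $\langle\cdot,\cdot\rangle_2$ on $\mathbb F$ has trace $\mathbb E\{IK_{\mathbb F}(S,S)\}\le1$. It is therefore diagonal in some orthonormal basis $(e_j)_{j\ge1}$ of $\mathbb F$, with eigenvalues $\eta_j=\|e_j\|_2^2$. The effective dimension is $N(t)=\sum_j\eta_j/(\eta_j+t)$.

Fix a constant $B\ge1$.

**Assumption 4** (Boundedness). For all $f\in\mathbb F$, $|m(O;f)|\le B\|f\|_{\mathbb F}$ and $\mathbb E\,m(O;f)^2\le B^2\|f\|_2^2$.

**Assumption 5** (Source condition). Equation (4) has a solution $h_0\in\mathcal H$ of the form $h_0=\Lambda^{\beta/2}w$, with $\beta>0$ and $\|w\|_{\mathbb H}\le B$.

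**Assumption 6** (Closedness and Lipschitz condition). For each $h\in\mathcal H$, some $f_h\in\mathcal F$ satisfies $\|f_h-\frac12\mathcal T(h_0-h)\|_2=0$ and $\|f_h\|_{\mathbb F}\le B\|h_0-h\|_{\mathbb H}$.

**Assumption 7** (Radius and penalties). The number $\delta>0$ satisfies:

(i) $n\delta^2\ge1$ and $N(\delta^2)\le4n\delta^2$;

(ii) either $\delta^2\le B\mu$, or $\mathcal F$ lies in the ball of radius $B$ about $0$;

(iii) either $\delta^2\le B\lambda$, or $\mathcal H$ lies in the ball of radius $B$ about $0$.

These correspond to the hypotheses of the talk as follows.

- Assumption 4 holds for the outcome bridge if $|Y|\le B$. By (1), it holds for the treatment bridge if $\alpha_0\le B$.
- Assumption 5 is the talk's source condition (Appendix B.1). It makes $h_0$ orthogonal to $\ker\Lambda$, so $h_0$ is the minimum-norm solution.
- Assumption 6 follows from the talk's two conditions of the same names, whether the classes are whole RKHSs or centered balls.
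- Assumption 7(i) holds for every $\delta\ge n^{-1/2}$ that bounds the critical radius of the unit ball of $\mathbb F$ (Appendix B.2).
- Assumptions 7(ii) and 7(iii) include the talk's tuning $\lambda\asymp\delta$, $\mu\asymp\delta^2$. For norm-bounded classes they allow all penalties.

**Theorem 3** (Convergence; Theorem 4 of the talk and its treatment-bridge counterpart). *Under Assumptions 4–7, with probability at least $1-3e^{-n\delta^2}$,*
$$\|\mathcal T(\hat h-h_0)\|_2^2+\lambda\|\hat h-h_0\|_{\mathbb H}^2\le C\big(\delta^2+\mu+\lambda^{\min\{\beta+1,2\}}\big),$$
*where $C$ depends only on $B$. In particular, on the same event,*
$$\|\hat h-h_0\|_2^2\le\|\hat h-h_0\|_{\mathbb H}^2\le C\Big(\frac{\delta^2}{\lambda}+\frac\mu\lambda+\lambda^{\min\{\beta,1\}}\Big).$$

Assumption 7(i) persists when $\delta$ increases. Confidence $1-\varepsilon$ is thus obtained by using $\delta^2+\log(3/\varepsilon)/n$ in place of $\delta^2$ throughout.

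The only probabilistic input is the following lemma, proved in Appendix A.

**Lemma 1.** *Under Assumptions 4 and 7(i), with probability at least $1-3e^{-n\delta^2}$, all $h\in\mathbb H$ and $f\in\mathbb F$ satisfy*
$$|Q_n(h,f)-Q(h,f)|\le\tfrac12\|f\|_2^2+252\,\delta^2\big(B^2+\|h\|_{\mathbb H}^2+\|f\|_{\mathbb F}^2\big).\tag{6}$$

*Proof of Theorem 3.* Work on the event (6), and let $C$ denote constants depending only on $B$. Put
$$u=h_0-\hat h,\qquad D^2=\|\mathcal Tu\|_2^2+\lambda\|u\|_{\mathbb H}^2,\qquad b=\min\{\beta,1\}.$$
Note that $\|h_0\|_{\mathbb H}\le B$.

*Step 1: upper bound on the criterion.* Let $\theta=1/(252B)$. Since $\theta^2\le\theta$, we have $Q_n(h_0,f)\le Q_n(h_0,\theta f)/\theta$. Applying (5) and (6) at $(h_0,\theta f)$ gives
$$Q_n(h_0,f)-\mu\|f\|_{\mathbb F}^2\le C\delta^2+(\delta^2/B-\mu)\|f\|_{\mathbb F}^2 .$$
Hence $J(h_0)\le C\delta^2$, by Assumption 7(ii). The definition of $\hat h$ now gives
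$$J(\hat h)+\lambda\|\hat h\|_{\mathbb H}^2\le C\delta^2+\lambda\|h_0\|_{\mathbb H}^2.\tag{7}$$

*Step 2: lower bound on the criterion.* We have $J\ge0$, because $0=f_{h_0}\in\mathcal F$. So (7) and Assumption 7(iii) imply $\|\hat h\|_{\mathbb H}\le C$, and then $\|f_{\hat h}\|_{\mathbb F}\le C$. By (5),
$$Q(\hat h,f_{\hat h})=\|f_{\hat h}\|_2^2=\tfrac14\|\mathcal Tu\|_2^2.$$
Testing with $f_{\hat h}$ and using (6), we obtain
$$J(\hat h)\ge\tfrac18\|\mathcal Tu\|_2^2-C(\delta^2+\mu).$$
Substitute this into (7) and expand $\|\hat h\|_{\mathbb H}^2=\|h_0-u\|_{\mathbb H}^2$. The result is
$$\tfrac18D^2\le C(\delta^2+\mu)+2\lambda\langle h_0,u\rangle_{\mathbb H}.\tag{8}$$

*Step 3: the source condition.* Since $t^b\le1+t$ for $t\ge0$, every $s\in[0,1]$ satisfies $s^\beta\le s^b\le\lambda^{b-1}(s+\lambda)$. The spectral theorem gives $\|\Lambda^{\beta/2}u\|_{\mathbb H}^2\le\lambda^{b-1}D^2$. Hence
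$$2\lambda\langle h_0,u\rangle_{\mathbb H}=2\lambda\langle w,\Lambda^{\beta/2}u\rangle_{\mathbb H}\le2B\lambda^{(1+b)/2}D\le\tfrac1{16}D^2+16B^2\lambda^{1+b}.$$
With (8), this yields $D^2\le C(\delta^2+\mu+\lambda^{1+b})$. ∎

**Remark 1** (Gaussian kernels). The talk's Gaussian bounds are Theorem 3 with $\delta^2\asymp\log(n)/n$, the value it quotes for the squared critical radius. That value is admissible when the $\eta_j$ decay geometrically. For a general law on a bounded subset of $\mathbb R^d$, we claim only $\delta^2\asymp(\log n)^d/n$ (Appendix B.3).

Either value suffices for inference. Take $\lambda=\delta$ and $\mu=\delta^2$ for both bridges, and let $b_h,b_g$ be their values of $\min\{\beta,1\}$. The left side of (3) is $O_p(\delta^{(1+b_h+b_g)/2})$, so (3) holds when $b_h+b_g>1$. The RKHS-norm bound also supplies the consistency and supremum-norm hypotheses of Theorem 2.

## 4 Discussion

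For identification, the saving is modest, since the original proof is short. Formula (2) replaces the separate arguments for the two latent representations, the two latent-to-observed implications, and double robustness.

For convergence, the saving is larger. The regularization-bias analysis becomes the scalar inequality in Step 3, and localized empirical-process theory is replaced by Appendix A. One proof covers both bridges and every $\beta>0$. It makes no assumption on the critical radius of the hypothesis class or of the product classes. It does use Hilbert space structure, so it does not replace the results of Bennett et al. (2023) for general function classes.

The talk leaves some regularity conditions unstated. Bounded kernels, Assumption 4 and Assumption 7 are the explicit form given to them here. Our comparison is with the theorem as displayed in the talk, and we do not claim to reproduce the constants or the more general formulation of Olivas-Martinez and Rotnitzky (2025).

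Some restriction on the penalties is needed for unbounded classes, and Ghassami et al. (2022) impose similar ones. For example, take the outcome bridge with a whole Gaussian RKHS as test class and distinct $S_i$. Then $J(h)\to\frac14\mathbb E_n\{Y-h(V)\}^2$ as $\mu\downarrow0$, so the criterion degenerates to ordinary regression of $Y$ on $V$.

## Appendix A: Proof of Lemma 1

Up to constants, the next lemma is a special case of Talagrand's inequality (Bousquet, 2002); see Janz (2026) for related martingale bounds. We prove it directly by smoothing the norm, in the spirit of Pinelis (1994).

**Lemma 2.** *Let $n\delta^2\ge1$. Let $\xi$ be a random element of a separable Hilbert space with*
$$\|\xi\|\le1,\qquad \mathbb E\|\xi\|^2\le4n\delta^4,\qquad \mathbb E\langle v,\xi\rangle^2\le\delta^2\|v\|^2\ \text{ for all } v.$$
*Then, for $n$ independent copies, $\|(\mathbb E_n-\mathbb E)\xi\|\le12\delta^2$ with probability at least $1-e^{-n\delta^2}$.*

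*Proof.* Put $r=n\delta^2$, $x_k=(\xi_k-\mathbb E\xi)/4$, $M_k=x_1+\dots+x_k$ and $F_k=(r^2+\|M_k\|^2)^{1/2}$. By concavity of the square root, and since $F_{k-1}\ge r$,
$$F_k-F_{k-1}\le\frac{F_k^2-F_{k-1}^2}{2F_{k-1}}\le\Big\langle\frac{M_{k-1}}{F_{k-1}},x_k\Big\rangle+\frac{\|x_k\|^2}{2r}=:d_k.$$

Condition on the past. The first summand of $d_k$ is centered, has modulus at most $1/2$, and has second moment at most $\delta^2/16$. The second lies in $[0,1/8]$ and has mean at most $\delta^2/8$. Thus $|d_k|\le1$, its conditional mean is at most $\delta^2/8$, and its conditional second moment is at most $\delta^2/8+\delta^2/32$.

Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb E(e^{d_k}\mid\text{past})\le e^{\delta^2}$. As $F_0=r$, iteration gives $\mathbb Ee^{F_n}\le e^{2r}$. By Markov's inequality, $\|M_n\|\le F_n\le3r$ with probability at least $1-e^{-r}$. Multiply by $4/n$. ∎

*Proof of Lemma 1.* Let $\mathbb F_\delta$ be $\mathbb F$ with the equivalent Hilbert norm
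$$\|f\|_\delta^2=\|f\|_{\mathbb F}^2+\delta^{-2}\|f\|_2^2.$$
The vectors $e_j/(1+\eta_j/\delta^2)^{1/2}$ form an orthonormal basis of $\mathbb F_\delta$.

Let $\ell(f)$ be either $m(O;f)/B$ or $If(S)$. In both cases $|\ell(f)|\le\|f\|_\delta$ and $\mathbb E\ell(f)^2\le\|f\|_2^2\le\delta^2\|f\|_\delta^2$. The Riesz representer $\rho\in\mathbb F_\delta$ of $\ell$ therefore satisfies
$$\|\rho\|_\delta\le1,\qquad \mathbb E\|\rho\|_\delta^2=\sum_j\frac{\mathbb E\ell(e_j)^2}{1+\eta_j/\delta^2}\le\delta^2N(\delta^2).\tag{9}$$
The last inequality is an equality when $\ell(f)=If(S)$.

Let $\zeta$ be a function of $O$ with values in the unit ball of a separable Hilbert space with orthonormal basis $(z_k)$. We apply Lemma 2 to $\xi=\rho\otimes\zeta$ in the Hilbert tensor product. Its first two hypotheses follow from (9) and Assumption 7(i). For the third, write $v=\sum_kv_k\otimes z_k$. By Cauchy–Schwarz,
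$$\mathbb E\langle v,\xi\rangle^2=\mathbb E\Big\{\sum_k\ell(v_k)\langle z_k,\zeta\rangle\Big\}^2\le\sum_k\mathbb E\ell(v_k)^2\le\delta^2\|v\|^2.$$
Now pair $(\mathbb E_n-\mathbb E)\xi$ with $f\otimes z$. With probability at least $1-e^{-n\delta^2}$,
$$\big|(\mathbb E_n-\mathbb E)\{\ell(f)\langle z,\zeta\rangle\}\big|\le12\delta^2\|f\|_\delta\|z\|\quad\text{for all } f,z.$$

The three terms of $Q_n$ correspond to the following choices of $(\ell(f),\zeta,z)$:
$$(m(O;f)/B,\ 1,\ B),\qquad (If(S),\ K_{\mathbb H}(V,\cdot),\ h),\qquad (If(S),\ K_{\mathbb F}(S,\cdot),\ f).$$
Put $a=B+\|h\|_{\mathbb H}+\|f\|_{\mathbb F}$. On the intersection of the three events,
$$|Q_n(h,f)-Q(h,f)|\le12\delta\big(\|f\|_2+\delta\|f\|_{\mathbb F}\big)a\le\tfrac12\|f\|_2^2+84\delta^2a^2.$$
Finally, $a^2\le3(B^2+\|h\|_{\mathbb H}^2+\|f\|_{\mathbb F}^2)$. ∎

## Appendix B: Additional Details on the Assumptions

### B.1 The Source Condition

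Let $R$ be the square root of the integral operator of $K_{\mathbb H}$, which the talk assumes injective. The condition stated there is
$$h_0=R(\widetilde{\mathcal T}^*\widetilde{\mathcal T})^{\beta/2}w_0,\qquad \widetilde{\mathcal T}=\tfrac12\mathcal TR,\qquad w_0\in\mathcal L^2(V).$$
As a map into $\mathbb H$, $R$ is an isometry from $\mathcal L^2(V)$ onto the orthogonal complement of the functions that vanish almost surely. The operator $\Lambda$ annihilates those functions, so it preserves the range of $R$. Also $\widetilde{\mathcal T}^*\widetilde{\mathcal T}=\frac14R^*\Lambda R$. Hence $h_0=\Lambda^{\beta/2}w$ with $w=2^{-\beta}Rw_0$, which is Assumption 5.

### B.2 The Critical Radius

Let $\epsilon_i$ be independent random signs. A number $\delta$ bounds the critical radius of the unit ball of $\mathbb F$ when
$$\mathbb E\sup_{\|f\|_{\mathbb F}\le1,\ \|f\|_2\le\delta}\Big|\frac1n\sum_{i=1}^n\epsilon_iI_if(S_i)\Big|\le\delta^2.\tag{10}$$
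The link with eigenvalues is due to Mendelson (2002). We prove the direction needed here.

**Lemma 3.** *If $n\delta^2\ge1$ and (10) holds, then $N(\delta^2)\le4n\delta^2$.*

*Proof.* Let $\rho_i\in\mathbb F_\delta$ represent $f\mapsto I_if(S_i)$, and put $M=\|\sum_i\epsilon_i\rho_i\|_\delta$. The unit ball of $\mathbb F_\delta$ lies in the set appearing in (10), so $\mathbb EM\le n\delta^2$. By the equality case of (9), $s:=\mathbb EM^2=n\delta^2N(\delta^2)$.

Expanding the fourth power and using $\|\rho_i\|_\delta\le1$ gives $\mathbb EM^4\le3s^2+s$. If $s\ge1$, Hölder's inequality gives
$$s^3\le(\mathbb EM)^2\,\mathbb EM^4\le4s^2(n\delta^2)^2.$$
So $s\le4(n\delta^2)^2$, and this is trivial if $s<1$. Divide by $n\delta^2$. ∎

Using a ball of another fixed radius in (10) changes $\delta$ by a constant factor. A critical radius computed without $I$ also suffices, because inserting $I$ can only decrease the ordered eigenvalues $\eta_j$.

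### B.3 Gaussian Kernels

On a bounded subset of $\mathbb R^d$, write
$$e^{-\gamma|s-s'|^2}=e^{-\gamma|s|^2}e^{-\gamma|s'|^2}\sum_{i\ge0}\frac{(2\gamma\,s\cdot s')^i}{i!}.$$
The terms with $i\le p$ form a kernel of rank at most $(p+1)^d$. The rest form a positive semidefinite kernel whose diagonal is at most $\sum_{i>p}a^i/i!\le e^{ea-p}$, where $a=2\gamma\sup|s|^2$. Hence the eigenvalues beyond the largest $(p+1)^d$ sum to at most $e^{ea-p}$.

Taking $p=\lceil\log n\rceil$ gives $N(\delta^2)\le(p+1)^d+e^{ea}$ whenever $n\delta^2\ge1$. Assumption 7(i) therefore holds with $\delta^2$ a constant multiple of $(\log n)^d/n$.

## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

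Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 331–368.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51, 879–908.

Ghassami, A., Ying, A., Shpitser, I. and Tchetgen Tchetgen, E. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. arXiv:2104.02929.

Hofmann, B., Kaltenbacher, B., Pöschl, C. and Scherzer, O. (2007). A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems* 23, 987–1010.

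Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Kallus, N., Mao, X., Uehara, M. et al. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Mendelson, S. (2002). Geometric parameters of kernel machines. *Proceedings of COLT 2002*.

Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Olivas-Martinez, A., Gilbert, P. B. and Rotnitzky, A. (2025). Proximal causal inference for modified treatment policies. arXiv:2512.12038.

Olivas-Martinez, A. and Rotnitzky, A. (2025). Source-condition analysis of kernel adversarial estimators. arXiv:2508.17181.

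Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Rotnitzky, A. (2026). Proximal causal inference for modified treatment policies. Lecture slides, April 15, 2026.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* 170, 491–498.

Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A. and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.

Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.
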